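# The effective dimension of deep cells in a random projection tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection tree distorts the local PCA spectrum by a universal amount. For trees built by hyperplane splits from any $d$-dimensional log-concave distribution, we show that the effective dimension of the deep cells has harmonic mean $(1+o(1))\,d/(\pi\ln 2)\approx 0.459\,d$ as $d\to\infty$. With median splits, the same holds on compact $C^2$ manifolds without boundary that carry a positive Lipschitz density.

## 1 Introduction

A common way to measure the intrinsic dimension of data is to look at the covariance matrix of a small neighborhood. On a $d$-dimensional manifold, a small ball shows $d$ nearly equal eigenvalues followed by negligible ones. Multiscale dimension estimators are built on this picture [13].

Freund, Dasgupta, Kabra and Verma [11] take their neighborhoods to be the cells of a *random projection tree* (RP tree). For example, they plot the eigenvalues of the cells of a tree built from images of a handwritten digit. The variance concentrates in fewer directions as the depth grows, and they read this as a sign that the tree adapts to low intrinsic dimension.

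A cell is not a ball, however. Its shape is produced by the tree, and so is part of its spectrum. In this paper, we ask what such a plot shows *when there is no further structure to find*. If the data fill all $d$ dimensions, do the cells stay round, degenerate, or settle in between?

We summarize the eigenvalues $\lambda_i$ of a cell by the *effective dimension* $r=(\sum_i\lambda_i)^2/\sum_i\lambda_i^2$, which equals $d$ for a ball. The answer is as follows (formal statements are in Section 2.3).

> Build an RP tree from any $d$-dimensional log-concave distribution, using only splits by projection. Average $d/r$ over the random tree, its cells, and a long stretch of deep levels. As $d\to\infty$, the result tends to $\pi\ln2=2.177\ldots$

The tree thus hides more than half of the dimensions, in the sense measured by $r$, and the loss does not keep growing with depth. The constant is the same whether cells are split at the mean, at the median, or at the optimized point used in [11]. For median splits we also prove it on curved manifolds.

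### RP trees and local covariance

In earlier analyses, the spectrum of a cell is mainly a hypothesis. If most of the variance lies in $d$ directions and there are no outliers, a split by projection removes an $\Omega(1/d)$ fraction of it [11, 7]. Verma, Kpotufe and Dasgupta [17] prove related results for other trees.

Dhesi and Kar [8] show that small regions of a manifold have most of their variance in the tangent space, and they bound an effective aspect ratio for another variant of the RP tree. Bettinger, Portier and Saumard [1] study the elongation of cells in purely random axis-parallel trees. These results do not determine how unevenly an RP cell spreads its variance among the $d$ intrinsic directions, and we know of no earlier sharp constant for it.

### Random cuts and stochastic localization

Along a path of the tree, the distribution is repeatedly cut in a random direction. This resembles Eldan's stochastic localization [9], in which it is repeatedly tilted. From that literature we borrow the use of traces of powers of the covariance as potentials (see [4]). We also rely on Letwin's recent dimension-free variance bound for quadratic forms [12].

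The idea that the information gained per cut fixes an exponential rate of convergence appears in Seung, Opper and Sompolinsky's study of query learning [15]. Here we use such a rate to find the shape of the cells.

## 2 The spectrum of an RP tree cell

### 2.1 The tree

We build the tree from a distribution $\mu$ on $\mathbb R^D$, so there is no sampling error. Each cell $C$ is divided by the following rule.

**procedure** ChooseRule($C$)
 draw $v\sim N(0,I_D)$
 let $Y=v\cdot X$, where $X$ has law $\mu$ conditioned on $C$
 $\theta\leftarrow$ Threshold($Y$)
 **return** the rule $v\cdot x\le\theta$

Threshold is one of three procedures, fixed throughout the tree: the *mean*, the *median*, or the *two-means* threshold. The last is the choice of [11], and minimizes the expected variance of $Y$ given the side. Directions may be drawn once per cell or once per level.

The algorithm of [11] also has a split by distance for cells with outliers, and its practical version selects the best of several directions. We analyze neither feature.

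Draw $X\sim\mu$ independently of the tree, and let $C_j$ be its cell at level $j$. Expectations involving $C_j$ are over both $X$ and the tree.

### 2.2 Why the cells cannot stay round

The constant comes from comparing two rates, which we first describe informally. Let $V$ be the total variance of a cell, that is, half its average squared diameter.

Each split roughly halves the volume. If cells do not degenerate, $\ln V$ must therefore fall by $(2\ln2)/d$ per level.

On the other hand, a random projection of a high-dimensional cell is nearly Gaussian, and the sign of a Gaussian explains a fraction $2/\pi$ of its variance. This suggests that a split lowers $\ln V$ by $2/(\pi r)$.

A round cell has $r=d$ and shrinks too slowly. The rates agree only when $r=d/(\pi\ln2)$.

The main difficulty is that the books could also be balanced by rare events. Cells might be round most of the time, but about once in $d$ levels develop a dominant direction and lose much of their variance at once. Part (b) of Theorem 2 rules this out.

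### 2.3 Theoretical results

**Definition 1** *Let $\mu$ conditioned on $C$ have covariance $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $V=\operatorname{tr}\Sigma$ and $q_i=\lambda_i/V$. The effective dimension (or participation ratio) of $C$ is $r(C)=1/\sum_iq_i^2$.*

A distribution is *log-concave of dimension $d$* if it has a log-concave density on a $d$-dimensional affine subspace. Gaussians and uniform distributions on convex bodies are examples.

**Theorem 2** *There are absolute constants $c_1,\gamma>0$ such that the following holds. Let $\mu$ be log-concave of dimension $d\ge1$, and use any of the three thresholds. There is a level $k_0=k_0(\mu)$ such that, for all $k\ge k_0$ and $n\ge d$,*

$$\text{(a)}\qquad \left|\frac1n\sum_{j=k}^{k+n-1}\mathbb E\,\frac{d}{r(C_j)}-\pi\ln2\right|\le c_1\left(d^{-\gamma}+\frac dn\right),$$

$$\text{(b)}\qquad \frac1n\sum_{j=k}^{k+n-1}\mathbb E\,\frac1d\sum_{i=1}^d\big(d\,q_i(C_j)\big)^{2+\gamma}\le c_1 .$$

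*One can take $k_0\le c_1d$ for a standard Gaussian. One can take $k_0\le c_1d\ln A$ for the uniform distribution on a convex body whose diameter is $A$ times its inradius.*

Let $F_m=q_1+\dots+q_m$. In the language of [11], a cell has local covariance dimension $(m,1-F_m)$. The next result says that the tree tilts the bulk of the spectrum, but does not imitate a dimension much smaller than $d$.

**Corollary 3** *In the setting of Theorem 2, suppose $d$ and $n/d$ exceed a suitable absolute constant. Let $\bar F_m$ be the average of $\mathbb EF_m(C_j)$ over the same levels. Then, for an absolute $c_2>0$,*

$$\bar F_{\lceil d/2\rceil}\ge\tfrac12+c_2,\qquad\text{and}\qquad \bar F_m\le\sqrt{2.2\,m/d}\quad\text{for all }m\le d.$$

Curvature does not change the constant.

**Theorem 4** *Let $\mu$ have a positive Lipschitz density on a compact $d$-dimensional $C^2$ submanifold of $\mathbb R^D$ without boundary, where $d\ge1$. With median thresholds,*

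$$\limsup_{n\to\infty}\left|\frac1n\sum_{j<n}\mathbb E\,\frac d{r(C_j)}-\pi\ln2\right|\le c_1d^{-\gamma}.$$

The proofs are in the supplementary material below. All three results concern averages. We do not prove that $r/d$ concentrates for individual cells, and we do not identify the full limiting spectrum.

## 3 Examples

### 3.1 Synthetic distributions

A standard Gaussian in $\mathbb R^D$ has $r=D$ at the root. The first synthetic distribution of [11] adds to it a uniform point on the segment from $0$ to $(1,\dots,1)$. The sum is log-concave, with eigenvalues $1+D/12,1,\dots,1$, so its effective dimension at the root tends to $169$ as $D$ grows.

By Theorem 2, the deep cells of both trees have effective dimension about $0.459D$ in harmonic mean, for large $D$. The tree lowers the effective dimension in one case and raises it in the other.

### 3.2 Reading eigenvalue histograms

Our results concern depths of order $d$ and beyond, so they do not explain away the digit experiment of [11], which shows three levels. They supply the baseline for deep trees. On a manifold of large dimension, the cells of a median tree report on average less than half the effective dimension that small balls report, even with unlimited noiseless data.

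# Supplementary material

## A Preliminaries

In Sections A–D, $\mu$ is log-concave. Only the component of $v$ along its affine hull matters, so we take $D=d$. The constants in $\lesssim$ and $O(\cdot)$ are absolute, as is $c>0$, which may change from line to line. We use five known facts.

- **(F1)** Products, linear images and restrictions to convex sets preserve log-concavity. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ [14].
- **(F2)** If $P$ is a polynomial of degree at most two in a log-concave vector, then $\|P\|_6\lesssim\|P\|_1$ [3].
- **(F3)** A log-concave density $p$ on $\mathbb R^d$ has differential entropy $h\le d-\ln\max p$ [2].
- **(F4)** If log-concave densities on $\mathbb R$ converge weakly to the standard normal, they converge uniformly and share an exponentially decaying upper bound [6].
- **(F5)** If $Z$ is log-concave with mean zero and identity covariance, then $\operatorname{Var}(Z^TSZ)\le8\|S\|_F^2$ for every symmetric $S$ [12, Theorem 1.2].

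By (F1), every cell carries a log-concave distribution. Put $\rho=1/r=\sum q_i^2$ and $M_a=\sum q_i^{2+a}$. For $0\le a\le1$, elementary bounds and Jensen's inequality with weights $q_i$ give

$$\frac1d\le\rho\le q_1\le\sqrt\rho,\qquad \sum_iq_i^{1+a}\le\rho^a,\qquad M_a\ge\max(\rho^{1+a},q_1^{2+a}).\tag{1}$$

## B One split

Let $X$ have the distribution of a fixed cell. Center it, scale it so that $V=1$, and choose coordinates in which $\Sigma$ is diagonal. Put

$$\sigma_v^2=v^T\Sigma v,\qquad s=\operatorname{sign}(v\cdot X-\theta),\qquad\beta=\mathbb E_Xs,\qquad\xi=\frac{s-\beta}{\sqrt{1-\beta^2}}.$$

The functions $1,\xi$ form an orthonormal basis for functions of $s$. Hence, with $w=\mathbb E_X[\xi X]$ and $B=\mathbb E_X[\xi XX^T]$, the child containing $X$ has covariance

$$\Sigma'=\Sigma+\xi B-\xi^2ww^T.\tag{2}$$

Cauchy–Schwarz gives $ww^T\preceq\Sigma$. Primes refer to the child, and $\mathbb E$ averages over the direction and the child.

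**Lemma 5** *For an absolute $c_0>0$, we have $v\cdot w\ge c_0\sigma_v$. Both children have probability at least $c$. Moreover $|\xi|\lesssim1$ and $c\Sigma\preceq\Sigma'\preceq c^{-1}\Sigma$.*

*Proof.* Let $Y=v\cdot X$. For the mean and the median, $v\cdot w=\mathbb E_X[\xi Y]\ge\mathbb E_X|Y-\theta|\gtrsim\sigma_v$ by (F2). The two-means threshold maximizes $\mathbb E_X[\xi Y]$, so it satisfies the same bound.

If the smaller child has probability $p$, then Hölder's inequality and (F2) give $\mathbb E_X[\xi Y]\lesssim\sigma_vp^{3/4}/p^{1/2}$. Thus $p\gtrsim1$, which bounds $|\xi|$ and gives $\Sigma'\preceq\Sigma/p$.

Finally, within a child, $u\cdot X$ has density at most $1/(p\sigma_u)$ by (F1). Its variance is therefore at least $p^2\sigma_u^2/12$. ∎

The next lemma says that, on quadratic polynomials, a random split acts like a linear tilt.

**Lemma 6** *We have $\mathbb E_v\beta^2\lesssim\rho^{3/2}$. Let $g(X)$ be a vector of polynomials of degree at most two, with mean zero and covariance $\Gamma$. Then*

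$$\mathbb E_v\left\|\mathbb E_X[\xi g]-\sqrt{2/\pi}\;\mathbb E_X[(v\cdot X)g]\right\|^2\lesssim\rho^{3/2}\|\Gamma\|_F+\rho^{9/8}\|\Gamma\|_{\rm op}.$$

*Proof. Step 1: the split through the mean.* Let $s_0=\operatorname{sign}(v\cdot X)$ and $e_v(x)=\operatorname{sign}(v\cdot x)-\sqrt{2/\pi}\,v\cdot x$. Write $z=x\cdot y/(\|x\|\|y\|)$. The Gaussian arcsine identity, together with $\mathbb E_v[\operatorname{sign}(v\cdot x)\,v\cdot y]=\sqrt{2/\pi}\,z\|y\|$, gives

$$K(x,y):=\mathbb E_v[e_v(x)e_v(y)]=\frac2\pi\Big[\arcsin z-z+z(1-\|x\|)(1-\|y\|)\Big].$$

Take $x,y$ to be independent copies of $X$. Then $x\cdot y$ has second moment $\rho$, and $\|x\|^2-1$ has second moment at most $8\rho$ by (F5). By (F2), both $x\cdot y$ and $1-\|x\|$ have $L^6$ norm $O(\sqrt\rho)$. So does $z$, because

$$|z|\le4|x\cdot y|+2\big|1-\|x\|\big|+2\big|1-\|y\|\big|.$$

Since $|\arcsin z-z|\le|z|^3$, we get $\|K\|_2\lesssim\rho^{3/2}$. Consequently

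$$\mathbb E_v\|\mathbb E_X[e_vg]\|^2=\mathbb E_{x,y}[K(x,y)\,g(x)\cdot g(y)]\lesssim\rho^{3/2}\|\Gamma\|_F.\tag{3}$$

The same calculation with $g=1$ shows that $b=\mathbb E_Xs_0$ satisfies $\mathbb E_vb^2\lesssim\rho^{3/2}$.

*Step 2: the threshold is close to the mean.* Let $\eta=\mathbb P_X(s\ne s_0)$. We claim that $\mathbb E_v\eta^2\lesssim\rho^{3/2}$. For the mean $\eta=0$, and for the median $\eta=|b|/2$.

For the two-means threshold, let $Y$ be centered and log-concave, with density $f$ and distribution function $\Phi$. Let $m_-(t)$ and $m_+(t)$ be its conditional means below and above $t$. An optimal threshold is a zero of $\psi(t)=t-\frac12(m_-(t)+m_+(t))$. With $b=\mathbb E\operatorname{sign}Y$, we have

$$\psi(0)=\frac{b\,\mathbb E|Y|}{1-b^2},\qquad\psi'(t)=1-\frac{f(t)}2\left(\frac{t-m_-(t)}{\Phi(t)}+\frac{m_+(t)-t}{1-\Phi(t)}\right).$$

For the standard normal, the unique optimal threshold is $0$ [10], and $\psi'(0)=1-2/\pi>1/3$.

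Consider centered log-concave laws converging weakly to the standard normal. Their optimal thresholds are bounded, by Lemma 5. By (F4), every limit point of these thresholds is optimal for the normal, so they tend to $0$. Also $\psi'$ converges uniformly near $0$. Hence there is a fixed weak neighborhood $\mathcal N$ of the normal in which $f\le1$, $|\psi(0)|\le|b|$, and $\psi'\ge1/4$ between $0$ and $\theta$. In $\mathcal N$ we therefore have $\eta\le|\theta|\le4|b|$.

We bound the probability of leaving $\mathcal N$ by a concentration argument in the manner of Sudakov [16]. We may assume that $\mathcal N$ is defined by finitely many bounded 1-Lipschitz test functions $\varphi$. The map $v\mapsto\mathbb E_X\varphi(v\cdot X)$ is $\sqrt{q_1}$-Lipschitz. With $Z$ an independent standard normal, its mean is $\mathbb E\varphi(\|X\|Z)=\mathbb E\varphi(Z)+O(\sqrt\rho)$.

For small $\rho$, Gaussian concentration now shows that the law of $v\cdot X$ lies outside $\mathcal N$ with probability $\lesssim e^{-c/q_1}\lesssim\rho^2$. This proves the claim for small $\rho$. For $\rho$ bounded below it is trivial.

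*Step 3: combining the errors.* The bound on $\beta$ follows from $|\beta|\le|b|+2\eta$. Hölder's inequality and (F2), applied to $u\cdot g$ for unit vectors $u$, give

$$\|\mathbb E_X[(s-s_0)g]\|^2\lesssim\eta^{3/2}\|\Gamma\|_{\rm op},$$

and $\mathbb E_v\eta^{3/2}\lesssim\rho^{9/8}$ by Step 2. Finally, $\mathbb E_X[sg]=\sqrt{1-\beta^2}\,\mathbb E_X[\xi g]$, so $\|\mathbb E_X[(\xi-s)g]\|^2\le\beta^4\|\Gamma\|_{\rm op}$. Together with (3), these bounds prove the lemma. ∎

**Lemma 7** *Uniformly for $0\le a\le1/2$,*

$$\mathbb E_v\,w^T\Sigma^aw=\big(2/\pi+O(\rho^{1/16})\big)M_a\qquad\text{and}\qquad\mathbb E_v\,w^T\Sigma^aw\gtrsim M_a.\tag{4}$$

*Moreover,*

$$\mathbb E\ln\frac V{V'}=\frac2\pi\rho+O(\rho^{17/16}),\qquad\mathbb E\ln\frac V{V'}\ge1-\mathbb E\frac{V'}V\ge c\rho.\tag{5}$$

*Proof.* Apply Lemma 6 to $g=\Sigma^{a/2}X$. Here $\mathbb E_X[(v\cdot X)g]=\Sigma^{1+a/2}v$ has mean squared norm $M_a$. By (1), the error bound is at most

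$$\rho^{3/2}M_a^{1/2}+\rho^{9/8}q_1^{1+a}\le2\rho^{1/8}M_a.$$

This gives the first part of (4). It also gives the second part when $\rho$ is below some absolute $\rho_0$.

If $\rho\ge\rho_0$, then $\lambda_1\ge\rho_0$. Write $v=(v_1,v_\perp)$. The independent events $\sigma_{v_\perp}\le2$ and $|v_1|\ge4/(c_0\sqrt{\rho_0})$ hold together with probability at least $c$. When they do, Lemma 5 and $|v_\perp\cdot w|\le\sigma_{v_\perp}$ give

$$v_1w_1\ge c_0|v_1|\sqrt{\lambda_1}-2\ge\tfrac12c_0|v_1|\sqrt{\lambda_1}.$$

Hence $\mathbb E_v\,w^T\Sigma^aw\ge\lambda_1^a\,\mathbb E_vw_1^2\gtrsim1\ge M_a$.

By (2), $V'-1=\xi\operatorname{tr}B-\xi^2\|w\|^2$, so $1-\mathbb EV'=\mathbb E_v\|w\|^2$. The inequalities in (5) follow from (4) with $a=0$.

Next apply Lemma 6 to $g=\|X\|^2-1$. Here $\Gamma\le8\rho$ and $\|\mathbb E_X[Xg]\|^2\le8\rho q_1$, so $\mathbb E_v(\operatorname{tr}B)^2\lesssim\rho^{3/2}$. Also $\mathbb E_v\|w\|^4\le q_1\mathbb E_v\|w\|^2\lesssim\rho^{3/2}$. Thus $\mathbb E(V'-1)^2\lesssim\rho^{3/2}$. Since $V'\ge c$, we have $-\ln V'=1-V'+O((V'-1)^2)$, which completes (5). ∎

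**Lemma 8** *There is an absolute $\epsilon\in(0,1/2]$ such that, at any scale $V$,*

$$\mathbb E\operatorname{tr}(\Sigma')^{1+\epsilon}\le\operatorname{tr}\Sigma^{1+\epsilon}-c\,V^{1+\epsilon}M_\epsilon.$$

*Proof.* Take $V=1$. The constants below do not depend on $\epsilon\in(0,1/2]$. For symmetric $J$, put $\|J\|_*^2=\sum_{i,j}(\lambda_i\lambda_j)^{(\epsilon-1)/2}J_{ij}^2$.

We first show that $\mathbb E_v\|B\|_*^2\lesssim M_\epsilon$. Let $Z=\Sigma^{-1/2}X$ and

$$g_{ij}=(\lambda_i\lambda_j)^{(1+\epsilon)/4}(Z_iZ_j-\delta_{ij}),$$

so that $\|B\|_*=\|\mathbb E_X[\xi g]\|$. By (F5), $\Gamma$ is dominated by the diagonal operator with entries $8(\lambda_i\lambda_j)^{(1+\epsilon)/2}$. Hence $\|\Gamma\|_{\rm op}\le8q_1^{1+\epsilon}$ and $\|\Gamma\|_F\le8\sum q_i^{1+\epsilon}\le8\rho^\epsilon$. By (1), the error in Lemma 6 is $O(M_\epsilon)$.

For the linear term, let $T_{ijl}=\mathbb E[Z_iZ_jZ_l]$. For fixed $l$, the matrix $S=(T_{ijl})_{ij}$ satisfies $\|S\|_F^2=\mathbb E[Z_l\,Z^TSZ]\le\sqrt8\,\|S\|_F$ by (F5). So $\sum_{i,j}T_{ijl}^2\le8$, as observed in [12]. By the symmetry of $T$,

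$$\mathbb E_v\|\mathbb E_X[(v\cdot X)g]\|^2=\sum_{i,j,l}(\lambda_i\lambda_j)^{\frac{1+\epsilon}2}\lambda_lT_{ijl}^2\le\sum_{i,j,l}(\lambda_i^{2+\epsilon}+\lambda_j^{2+\epsilon}+\lambda_l^{2+\epsilon})T_{ijl}^2\le24M_\epsilon.$$

This proves the bound on $B$.

Now put $J=\Sigma'-\Sigma$, $\Sigma_x=\Sigma+xJ$ and $\phi(x)=\operatorname{tr}\Sigma_x^{1+\epsilon}$, for $0\le x\le1$. The formula $y^\epsilon=\frac{\sin\pi\epsilon}\pi\int_0^\infty t^{\epsilon-1}\frac y{y+t}\,dt$ gives

$$\phi''(x)=(1+\epsilon)\frac{\sin\pi\epsilon}\pi\int_0^\infty t^\epsilon\operatorname{tr}\left[\big(J(\Sigma_x+t)^{-1}\big)^2\right]dt.$$

Lemma 5 gives $(\Sigma_x+t)^{-1}\preceq c^{-1}(\Sigma+t)^{-1}$, and $\operatorname{tr}(JPJP)$ is increasing in $P\succeq0$. Using $(\lambda_i+t)(\lambda_j+t)\ge(\sqrt{\lambda_i\lambda_j}+t)^2$ and integrating, we obtain $\phi''(x)\lesssim\epsilon\|J\|_*^2$.

By Cauchy–Schwarz, $\|ww^T\|_*^2\le(w^T\Sigma^\epsilon w)(w^T\Sigma^{-1}w)\le w^T\Sigma^\epsilon w$. So (2) and (4) give $\mathbb E\|J\|_*^2\lesssim M_\epsilon$. Taylor's theorem and (4) now yield

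$$\mathbb E\phi(1)-\phi(0)\le-(1+\epsilon)\,\mathbb E_v\,w^T\Sigma^\epsilon w+O(\epsilon M_\epsilon)\le-(c-O(\epsilon))M_\epsilon.$$

Choose $\epsilon$ small enough. ∎

## C Variance and entropy

We drop the normalization $V=1$. For a cell with differential entropy $h$, define

$$U=\ln(2\pi eV/d)-2h/d.$$

Spherical Gaussians maximize entropy for given $V$, so $U\ge0$. A subscript $j$ refers to $C_j$.

**Lemma 9** *There is a level $k_1(\mu)$ such that $\mathbb Ee^{U_j/8}\lesssim1$ for all $j\ge k_1$. For the two examples in Theorem 2, $k_1\lesssim d$ and $k_1\lesssim d\ln A$ respectively.*

*Proof.* Let $X$ have the distribution of a cell, and let $N$ be independent and uniform on $[-\frac12,\frac12]^d$. Define

$$G(\tau)=h(X+\tau N)-h(X),\qquad W=\int_0^\infty G(\tau)\tau^{-3/2}\,d\tau,\qquad R=\frac Wd\left(\frac Vd\right)^{1/4}.$$

Since $G(\tau)\ge\max(0,d\ln\tau-h)$, we have $W\ge4de^{-h/(2d)}$. Hence $R\ge e^{U/4}\ge1$, and it suffices to bound $\mathbb E\sqrt{R_j}$.

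*The root.* Let $p$ be the density of $\mu$. Choose an axis-parallel cube, of center $x_0$ and side $\ell$, on which $-\ln p\le L<\infty$. Put $\alpha=\tau/(\ell+\tau)$ and $X_\alpha=(1-\alpha)X+\alpha(x_0+\ell N)$. As in [5], convexity of $-\ln p$ gives

$$h(X+\tau N)+d\ln(1-\alpha)=h(X_\alpha)\le\mathbb E[-\ln p(X_\alpha)]\le(1-\alpha)h+\alpha L.$$

Therefore $G(\tau)\le(d+(L-h)_+)\ln(1+\tau/\ell)$, and

$$R_0\le2\pi\left(1+\frac{(L-h)_+}d\right)\left(\frac V{d\ell^2}\right)^{1/4}<\infty.$$

For the standard Gaussian, the centered cube with $\ell=1$ allows $L\le h$, so $R_0\le2\pi$. For a convex body, take $\ell$ to be the inradius divided by $\sqrt d$. Then $L=h$ and $R_0\le2\pi\sqrt A$.

*One split.* Fix $v$, and write $H$ for Shannon entropy. By the chain rule, the average of $G'(\tau)$ over the children is $G(\tau)+H(s\mid X+\tau N)$. The point $X+\tau N$ lies on the other side of the hyperplane from $X$ with probability at most

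$$\mathbb P\big(|v\cdot X-\theta|\le\tau|v\cdot N|\big)\le\tau\|v\|/\sigma_v,$$

by (F1). Fano's inequality then gives $H(s\mid X+\tau N)\lesssim\min\{1,(\tau\|v\|/\sigma_v)^{3/4}\}$. Integrating in $\tau$ and applying Hölder's inequality,

$$\mathbb EW'-W\lesssim\mathbb E_v(\|v\|/\sigma_v)^{1/2}\le d^{1/4}\big(\mathbb E_v\sigma_v^{-2/3}\big)^{3/4}\lesssim(d/V)^{1/4}.$$

The last step uses $(\sum q_iv_i^2)^{-1/3}\le\sum q_i|v_i|^{-2/3}$, in an eigenbasis of $\Sigma$.

By (1) and (5), $\mathbb EV'\le(1-c/d)V$. Cauchy–Schwarz, Jensen's inequality and $R\ge1$ now give

$$\mathbb E\sqrt{R'}\le\big(R+O(1/d)\big)^{1/2}(1-c/d)^{1/8}\le\left(1-\frac c{8d}\right)\sqrt R+O(1/d).$$

Iterating, $\mathbb E\sqrt{R_j}\le e^{-cj/(8d)}\sqrt{R_0}+O(1)$. So we may take $k_1=O(d\ln(2R_0))$. ∎

## D Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Let $H_j$ be the binary entropy of the split of $C_j$. It satisfies $\ln2-\beta_j^2\le H_j\le\ln2$, and $\mathbb Eh_{j+1}=\mathbb Eh_j-\mathbb EH_j$. By the definition of $U$ and Lemma 9, for $k\ge k_1$,

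$$\sum_{j=k}^{k+n-1}\mathbb E\ln\frac{V_j}{V_{j+1}}=\frac2d\sum_{j=k}^{k+n-1}\mathbb EH_j+O(1).\tag{6}$$

With the lower bound in (5), this shows that

$$\frac1n\sum_{j=k}^{k+n-1}\mathbb E\rho_j\lesssim\frac1d\qquad(k\ge k_1,\ n\ge d).\tag{7}$$

*Part (b).* Fix $t\ge k_1$, and let $\mathbb E_t$ denote expectation given the path up to level $t$. For $t\le j\le t+d$, Lemma 5 and (F3) bound the density of $C_j$ by $c^{-d}e^{d-h_t}$. Hence $h_j\ge h_t-O(d)$. Since $U_j\ge0$, it follows that

$$V_j\gtrsim e^{-U_t}V_t\qquad(t\le j\le t+d).$$

Sum (5) and Lemma 8 over this window, and use $\operatorname{tr}\Sigma_t^{1+\epsilon}\le V_t^{1+\epsilon}\rho_t^\epsilon$ from (1). The results are

$$\mathbb E_t\sum_{j=t}^{t+d-1}\rho_j\lesssim1+U_t,\qquad\mathbb E_t\sum_{j=t}^{t+d-1}M_\epsilon(C_j)\lesssim e^{2U_t}\rho_t^\epsilon.$$

Put $\gamma=\epsilon/64$. Hölder's inequality gives $M_\gamma\le\rho^{63/64}M_\epsilon^{1/64}$, and a second application gives

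$$\mathbb E_t\sum_{j=t}^{t+d-1}M_\gamma(C_j)\lesssim(1+U_t)e^{U_t/32}\rho_t^\gamma\lesssim e^{U_t/16}\rho_t^\gamma.$$

By Cauchy–Schwarz, Lemma 9 and Jensen's inequality, the right side has expectation $\lesssim(\mathbb E\rho_t)^\gamma$.

Let $k_0=k_1+d$ and $k\ge k_0$, and sum over $k-d<t<k+n$. Each level in $[k,k+n)$ lies in $d$ of these windows. Jensen's inequality and (7) give

$$d\sum_{j=k}^{k+n-1}\mathbb EM_\gamma(C_j)\lesssim nd^{-\gamma},\tag{8}$$

which is (b).

*Part (a).* Since $\gamma\le1/16$, we have $\rho^{17/16}\le\rho^{1+\gamma}\le M_\gamma$. By (5) and (8), the left side of (6) is

$$\frac2\pi\sum_{j=k}^{k+n-1}\mathbb E\rho_j+O(nd^{-1-\gamma}).$$

By Lemma 6 and (7), the right side of (6) is

$$\frac{2n\ln2}d+O(n/d^2)+O(1).$$

Multiplying both by $\pi d/(2n)$ proves (a). ∎

*Proof of Corollary 3.* The upper bound follows from $F_m\le\sqrt{m\rho}$, Jensen's inequality and $\pi\ln2<2.2$.

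For the lower bound, let $y=dq_i(C_j)$, with $i$ and $j$ also chosen uniformly at random. Then $\mathbb Ey=1$. Theorem 2 gives $\mathbb E(y-1)^2\ge1$ and $\mathbb E|y-1|^{2+\gamma}\lesssim1$, so $\mathbb E|y-1|\gtrsim1$ by Hölder's inequality.

In each cell, $m\mapsto F_m-m/d$ is concave, vanishes at $0$ and $d$, and has maximum $\frac12\sum_i|q_i-1/d|$. Its value at $\lceil d/2\rceil$ is therefore at least a third of that maximum. Averaging gives $\bar F_{\lceil d/2\rceil}\ge\frac12+\frac16\mathbb E|y-1|$. ∎

## E Proof of Theorem 4

Call the manifold $\mathcal M$. In this section implied constants may depend on $\mu$ and $D$, directions are scaled to unit length, and $k\to\infty$.

By Fubini's theorem, almost every direction is normal to $\mathcal M$ only on a $\mu$-null set. Its projection therefore has no atoms, and every cell at level $k$ has mass exactly $2^{-k}$. The directions $v_j$ along the path of $X$ are independent, uniform, and independent of $X$.

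*Step 1: most cells are small.* Put $\ell=k^{2D+1}2^{-k/d}$. Cover $\mathcal M$ by $O(\ell^{-d})$ balls $B(z,\ell)$, and take a $k^{-2}$-net of the unit sphere with $O(k^{2D})$ points.

Call a level $j<k$ *ambiguous* for a net point $u$ if $|v_j\cdot u|\le2k^{-2}$. The probability that some $u$ has more than $2D$ ambiguous levels is $O(k^{2D})\cdot O(1/k)^{2D+1}=O(1/k)$.

Fix $z$ and $u$. Consider a level-$k$ cell that meets $B(z,\ell)$ and contains a point $y$ with $\|y-z\|>k^2\ell$, whose direction from $z$ is within $k^{-2}$ of $u$. At every unambiguous level, the path to this cell is forced:

- If the hyperplane misses $B(z,\ell)$, the path takes the side containing $z$.
- Otherwise $|v_j\cdot z-\theta|\le\ell<|v_j\cdot(y-z)|$, so the path takes the side $\operatorname{sign}(v_j\cdot u)$.

Hence at most $2^{2D}$ such cells have $2D$ or fewer levels ambiguous for $u$. Over all $z$ and $u$, their total mass is $O(\ell^{-d}k^{2D}2^{-k})=O(1/k)$. So with probability $1-O(1/k)$,

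$$\operatorname{diam}C_k\le\delta:=2k^2\ell=k^{O(1)}2^{-k/d}.$$

*Step 2: most cells are nearly convex bodies.* Call $C_k$ *good* if its diameter is at most $\delta$ and it contains a point $x_0\in\mathcal M$ at which each of $v_0,\dots,v_{k-1}$ has tangential component of length at least $k^{-2}$. Taking $x_0=X$ shows that $C_k$ is good with probability $1-O(1/k)$.

Fix a good cell and such a point. Let $T$ be the tangent plane at $x_0$, and let $\Pi$ be orthogonal projection onto $T$. Within distance $O(\delta)$ of $x_0$, the manifold is a graph over $T$ of height $O(\delta^2)$. So for a suitable constant $L$, the convex set

$$Q=\{y\in T:\operatorname{dist}(y,C_k)\le L\delta^2\}$$

contains $\Pi(C_k\cap\mathcal M)$.

Any other point of $Q$ lifts to a point outside $C_k$ but within $O(\delta^2)$ of it. It therefore lies within $O(\delta^2)$ of one of the $k$ hyperplanes. Such points have total volume $O(k^3\delta^{d+1})$, whereas $\Pi(C_k\cap\mathcal M)$ has volume of order $2^{-k}$. On the latter set, the projected density is constant up to a factor $1+O(\delta)$.

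Rescale by $2^{k/d}$. Then $Q$ has volume of order one and diameter $k^{O(1)}$, and hence inradius $k^{-O(1)}$. The estimates above let us couple a point $X$ from the cell with a uniform point $Y\in Q$ so that

$$\mathbb P(\|X-Y\|>\zeta)\le\zeta,\tag{9}$$

where $\zeta=k^{O(1)}2^{-k/d}$.

*Step 3: the two subtrees stay close.* Follow the trees of $C_k$ and of $Q$ for $n=\lceil k^{1/3}\rceil$ levels, using the same directions and the same fair coins to choose sides. With probability $1-o(1)$, all these directions have a component of length at least $k^{-2}$ along $T$. The descendants of $Q$ have volume $\gtrsim2^{-n}$, so each projection $v\cdot Y$ then has density at most $\Lambda=2^nk^{O(1)}$.

Suppose (9) holds at some level. Then the distribution functions of $v\cdot X$ and $v\cdot Y$ differ by $O(\Lambda\zeta)$, so the mass of $v\cdot Y$ between the two medians is $O(\Lambda\zeta)$. Thus $X$ and $Y$ take different sides with probability $O(\Lambda\zeta)$. Each side has probability $1/2$, so both pairs of children satisfy (9) with $\zeta$ replaced by $O(\Lambda\zeta)$.

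Throughout the $n$ levels, (9) therefore holds with $\zeta=2^{-k/d+o(k)}$. The corresponding covariance matrices differ by $2^{-k/d+o(k)}$, while their traces are $\gtrsim2^{-2n/d}$. Their values of $d/r$ consequently differ by $o(1)$.

Theorem 2 applies to $Q$ with $k_0=O(\ln k)=o(n)$. Since $d/r\le d$ always, the first $k_0$ levels and the exceptional events contribute $o(1)$. Hence

$$\left|\frac1n\sum_{j=k}^{k+n-1}\mathbb E\,\frac d{r(C_j)}-\pi\ln2\right|\le c_1d^{-\gamma}+o(1).$$

Partition the positive integers into consecutive blocks of the form $[k,k+\lceil k^{1/3}\rceil)$. Each block has length $o(k)$, so averaging over the blocks proves the theorem. ∎
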